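\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Fld}{\mathbb{F}}
\DeclareMathOperator*{\avg}{avg}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}

\begin{document}

\title{Coded Caching of Two Files with Linear Prefetching or Linear Delivery: The Exact Tradeoff for Every Request Profile, and for the Worst Case When $M\geq 3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal memory-rate tradeoff of coded caching is unknown even for two files. We study this case for an arbitrary finite number $K$ of users, assuming that at least one of the two phases, prefetching or delivery, is linear. When the number of users requesting each file is fixed but their identities are not, we determine the entire tradeoff, for arbitrary file sizes. It is symmetric in memory and rate, and is attained by codes that in general use coding within each file. For the standard problem, with two files of equal size and all demands allowed, we prove that memory sharing between the uncoded prefetching scheme of Yu {\em et al.} and the coded prefetching scheme of Tian and Chen is exactly optimal in this class of codes for every $K$ and every $M\geq 3/4$. For smaller caches we only show that it is within $1/(K-1)$ of optimal. Under linear prefetching, we also obtain the exact tradeoff of every demand type with two distinct requests from a larger library. Finally, for uniformly random demands, any fixed $N\ge 2$ and $0<M<N$, and all large $K$, the new codes have a strictly lower expected rate than every uncoded prefetching scheme.
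\end{abstract}

\section{Introduction}

Caching moves part of the traffic of a network to off-peak hours, by placing content near the users before their requests are known. In the formulation of Maddah-Ali and Niesen \cite{MAN}, a server holds $N$ files, and each of $K$ users can store the equivalent of $M$ files. The caches are filled in the prefetching phase. In the delivery phase every user requests one file, and the server answers with a single multicast message of rate $R$. The central problem is to find the optimal tradeoff between $M$ and $R$.

Yu {\em et al.} \cite{YMA} solved the problem for uncoded prefetching, and showed that the resulting rate is within a factor of about $2$ of the optimum \cite{YMA2}. Coded prefetching does better for small caches \cite{CFL,SG,TC,GV}. Zhang and Tian \cite{ZT} showed that the scheme of \cite{YMA} and the Tian-Chen scheme \cite{TC} are the two extremes of one family of linear codes, whose intermediate members can improve on both. They also noticed that the rates of one scheme are the memory sizes of the other, and left open whether this is a coincidence.

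Matching converses are scarce, even for linear codes. For two files, Tian \cite{Tian} determined the tradeoff for $K=3$, most of it for $K=4$, and its last two segments for general $K$. Cao and Xu \cite{CX} determined the linear tradeoff for $N=K=3$. Both works were guided by linear programs whose size grows very quickly with the system.

In this work we give a converse for two files that applies to every $K$, together with codes that meet it. The converse requires that the caches be linear or that the transmissions be linear; the other phase may be arbitrary. The results are as follows.
\begin{itemize}
\item For each request profile, {\em i.e.,} when it is known how many users will request each file, we find the entire tradeoff (Theorem \ref{thm:profile}). It is invariant under exchanging $M$ and $R$. In this setting, the symmetry noticed in \cite{ZT} is thus a property of the optimal region itself.
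\item When all demands must be served, the schemes of \cite{YMA} and \cite{TC} are together exactly optimal for $M\geq 3/4$, for every $K$ (Theorem \ref{thm:worst}). In particular, uncoded prefetching is optimal for $M\geq 1$.
\item For $N\geq3$ and linear prefetching, we find the tradeoff of every demand type with two distinct requests (Theorem \ref{thm:library}).
\item Under uniformly random demands and for large $K$, coded prefetching reduces the expected rate at every memory size, for every $N\geq2$ (Corollary \ref{cor:average}). The gain is of order $1/K$, and for two files it is the largest possible, to this order, for codes with a linear phase.
\end{itemize}
We do not determine the worst-case two-file tradeoff exactly for small caches. There we obtain it only to within $1/(K-1)$.

Section \ref{sec:pre} gives the model and reviews existing results. Section \ref{sec:example} explains the main idea through an example, and Section \ref{sec:main} states the theorems. The codes are constructed in Section \ref{sec:code}, the converses are proved in Section \ref{sec:converse}, and Section \ref{sec:conclusion} concludes. The corollary is proved in the appendix.

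\section{Relevant Results and Preliminaries}
\label{sec:pre}

\subsection{Codes, Demand Vectors and Request Profiles}

The files $W_1,\ldots,W_N$ are independent, and $W_n$ is uniform on $\Fld^{F_nB}$. Here $\Fld$ is a finite field, $B$ is the block length, and $F_n>0$ is a rational size, equal to $1$ unless stated otherwise. We write $W=(W_1,\ldots,W_N)$ and $I_K=\{1,\ldots,K\}$. Entropies are in base $|\Fld|$.

Let $\mathcal{D}\subseteq I_N^K$ be a set of demand vectors. An $(M,R)$ code for $\mathcal{D}$ consists of caches $Z_k$, $k\in I_K$, and transmissions $X_{\vec{d}}$, $\vec{d}\in\mathcal{D}$. These are functions of $W$ taking at most $|\Fld|^{MB}$ and $|\Fld|^{RB}$ values, respectively, such that $(Z_k,X_{\vec{d}})$ determines $W_{d_k}$.

\begin{definition}
A code has {\em linear prefetching} if every $Z_k$ is an $\Fld$-linear function of $W$, and {\em linear delivery} if every $X_{\vec{d}}$ is. It has {\em a linear phase} if at least one of these holds, and it is {\em linear} if both hold. A pair is {\em achievable} in a class of codes if it is a limit of pairs attained by codes of that class, with any choice of $\Fld$ and $B$.
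\end{definition}

The standard, or worst-case, problem has $\mathcal{D}=I_N^K$. For $N=2$, the {\em request profile} $(m_1,m_2)$ is the set of all demand vectors in which exactly $m_n$ users request $W_n$. The {\em demand type} of \cite{Tian} lists the numbers of requests in decreasing order, and so it also disregards the names of the files.

\subsection{Existing Schemes for Two Files}

For an integer $L\geq2$, let $g_L$ be the piecewise linear function on $[0,1]$ that interpolates
\begin{align}
g_L\left(\frac{s}{L}\right)=\frac{s(L-s)}{L(L-1)},\qquad s=0,1,\ldots,L.
\end{align}
When $N=2$, the schemes of \cite{YMA} and \cite{TC} (see also \cite{SG}) achieve, respectively,
\begin{align}
(M,R)&=\bigl(2-2x,\;2x-g_K(x)\bigr),\label{eqn:YMA}\\
(M,R)&=\bigl(2x-g_K(x),\;2-2x\bigr),\label{eqn:TC}
\end{align}
for $0\leq x\leq 1$, with memory sharing when $Kx$ is not an integer.

The function $g_L$ is concave, satisfies $g_L(x)=g_L(1-x)$, and has slopes in $[-1,1]$. Its complement
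\begin{align}
\psi_L(x)\triangleq x-g_L(x)=\binom{L}{2}^{-1}\sum_{i\geq1}(Lx-i)^+\label{eqn:psi}
\end{align}
is convex, with slopes in $[0,2]$. The second equality holds because both sides equal $\binom{s}{2}/\binom{L}{2}$ at $x=s/L$ and are linear in between. We also have
\begin{align}
x(1-x)\leq g_{L'}(x)\leq g_L(x)\leq \frac{L}{L-1}\,x(1-x),\qquad L\leq L'.\label{eqn:mono}
\end{align}
For the middle inequality, mark $s$ of $L'$ items, and let $\sigma$ be the number of marked items in a random subset of size $L$. Then $g_{L'}(s/L')=\mathbb{E}\,g_L(\sigma/L)\leq g_L(s/L')$, and the concavity of $g_L$ extends this to all $x$. The last inequality follows from the concavity of $x(1-x)$, and the first from $g_L(x)\to x(1-x)$ as $L\to\infty$.

\subsection{Related Techniques}

Our converse adapts an idea from distributed storage. The optimal tradeoff of linear exact-repair regenerating codes with $k=d=n-1$ follows from an inequality relating the rank of a block matrix to the ranks of its blocks \cite{PK,EMT,Duursma}. That tradeoff was recently extended to nonlinear codes in \cite{TianRepair}. Lemma \ref{lem:uncross} below is a version of the rank inequality for submodular functions, and its proof by repeated intersection follows the idea of those works.

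Our codes use alternating forms, which also underlie determinant codes \cite{EM}. Coding within each file has been used to make a caching system behave like a smaller one when some users are offline \cite{MT,Tuninetti}. Here we obtain such a reduction although all users are served. The idea of compressing a cache and resolving it from the delivery is from \cite{TC,ZT}.

\section{A Mirror Symmetry and a Code Example}
\label{sec:example}

Consider $K=6$ users and two files $A$ and $C$, each requested by three users. Choose $v_1,\ldots,v_6\in\Fld^4$ such that any four are linearly independent. Regard the six symbols of $A$ as an alternating bilinear form on $\Fld^4$, and write $A_{ij}=A(v_i,v_j)$. The six values $A_{ij}$ with indices in any set of four users determine $A$. Treat $C$ in the same way.

Allocate to user $k$ all the symbols $A_{kj}$ and $C_{kj}$. They span a space of dimension $6$, three dimensions for each file. For the demand $(A,A,A,C,C,C)$, consider the six symbols
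\begin{align}
A_{45},\,A_{46},\,A_{56},\,C_{12},\,C_{13},\,C_{23}.\label{eqn:example}
\end{align}
With these and its allocation, user $1$ knows $A_{ij}$ for all $i,j\in\{1,4,5,6\}$, and so recovers $A$. The other users decode likewise.

Each user's allocation already contains two of the symbols in (\ref{eqn:example}); for user $1$ they are $C_{12}$ and $C_{13}$. This overlap can be removed in either phase.
\begin{itemize}
\item The server can send four generic combinations of (\ref{eqn:example}), which gives $(M,R)=(1,2/3)$.
\item Each user can store four generic combinations of its allocation, which gives $(M,R)=(2/3,1)$.
\end{itemize}
These are the pairs (\ref{eqn:YMA}) and (\ref{eqn:TC}) of a system with only four users. With six users, (\ref{eqn:YMA}) gives the larger rate $7/10$ at $M=1$.

The saving $2-M-R$ thus equals the overlap, and the overlap lies in the file that the user does {\em not} request. We shall show that, in a code with a linear phase, the saving from a file that $L-1$ users do not request is limited by $g_L$.

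\section{The Optimal Memory-Rate Tradeoffs}
\label{sec:main}

\begin{theorem}\label{thm:profile}
Consider two files of sizes $F_1,F_2$ and a request profile $(m_1,m_2)$ with $m_1,m_2\geq1$. Let $L_1=m_2+1$ and $L_2=m_1+1$. A pair $(M,R)$ is achievable by codes with a linear phase if and only if there exist $x_1,x_2\in[0,1/2]$ such that
\begin{align}
M+R\geq F_1+F_2-\Gamma,\qquad \min(M,R)\geq x_1F_1+x_2F_2-\Gamma,\label{eqn:region}
\end{align}
where $\Gamma=\min\{F_1\,g_{L_1}(x_1),\,F_2\,g_{L_2}(x_2)\}$. All these pairs are achievable by linear codes. The converse remains valid if $R$ only bounds the average rate over the demands of the profile.
\end{theorem}

Let $R_L(M)$, $0\leq M\leq2$, be the smallest rate allowed by (\ref{eqn:region}) when $F_1=F_2=1$ and $L_1=L_2=L$. In this case we may take $x_1=x_2$. The graph of $R_L$ consists of the two curves (\ref{eqn:YMA}) and (\ref{eqn:TC}) for $0\le x\leq1/2$, with $L$ in place of $K$, and the segment of slope $-1$ joining them. Equivalently,
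\begin{align}
R_L(M)=2-M-g_L(\xi_L),\qquad \xi_L=\max\bigl\{x\in[0,\tfrac12]:\ 2x\leq 2-M,\ 2x-g_L(x)\leq M\bigr\}.\label{eqn:RL}
\end{align}

\begin{theorem}\label{thm:worst}
Consider two files of unit size and $K\geq2$ users, with all demands allowed. Let $R^*(M)$ be the smallest rate achievable by codes with a linear phase, and let
\begin{align*}
M_K=2x_K-g_K(x_K)<\frac34,\qquad x_K=\frac{\lfloor K/2\rfloor}{K}.
\end{align*}
Then $R^*(M)=R_K(M)$ for $M_K\leq M\leq2$. For $0\leq M<M_K$,
\begin{align*}
R_K(M)-\frac{1}{K-1}\leq R_{\lfloor K/2\rfloor+1}(M)\leq R^*(M)\leq R_K(M).
\end{align*}
\end{theorem}

The codes of \cite{ZT} are linear. Hence, for two files and $M\geq M_K$, none of their intermediate points improves on memory sharing between the two extremes.

\begin{theorem}\label{thm:library}
Consider $N\geq3$ files of unit size and the demand type $(K-m,m,0,\ldots,0)$, where $1\leq m\leq K/2$. For $0\leq M\leq N$, the smallest rate achievable with linear prefetching and arbitrary delivery is
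\begin{align*}
2x-g_{K-m+1}(x),\qquad x=1-\frac MN.
\end{align*}
\end{theorem}

For the last result, the files have unit size and the requests are independent and uniform. Each demand vector may have its own rate, and we minimize the expected rate.

\begin{corollary}\label{cor:average}
Let $K\to\infty$.
\begin{enumerate}
\item For $N=2$, the smallest expected rate of codes with a linear phase is $R_{\lfloor K/2\rfloor}(M)+O(K^{-4/3})$.
\item Fix $N\geq2$ and $0<M<N$. Let $x=1-M/N$ and $c=(1-x)\sum_{i=2}^N\binom i2x^{i-1}>0$. There are linear codes whose expected rate is lower than that of the best uncoded prefetching scheme by at least
\begin{align*}
\frac{c}{(N-1)K}-O(K^{-4/3}).
\end{align*}
\end{enumerate}
\end{corollary}

\section{The New Coding Scheme}
\label{sec:code}

We identify a linear function of the files with the space of linear functionals that it reveals. The field is taken to be sufficiently large.

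\subsection{The Prefetching Strategy}

We first treat one file. Fix $L\geq2$ and $t\in\{0,\ldots,L\}$. Choose $v_1,\ldots,v_{K+L-1}\in\Fld^L$ such that any $L$ of them are linearly independent, {\em e.g.,} the columns of a Vandermonde matrix. Regard a block of $\binom Lt$ file symbols as an alternating $t$-linear form $\omega$ on $\Fld^L$.

The {\em allocation} $C_k$ of user $k$ is the form $\omega(v_k,\cdot,\ldots,\cdot)$, and is empty if $t=0$. The user stores either its allocations of the files, or certain linear combinations of them specified below.

\subsection{The Delivery Strategy}

Let $\mathcal{A}\subseteq I_K$ be the set of users who do not request this file, and suppose $|\mathcal{A}|\leq L-1$. Extend $\mathcal{A}$ to a set of size $L-1$ using indices larger than $K$, and let $\Pi_{\mathcal{A}}$ be the hyperplane spanned by the corresponding vectors. For $k\in I_K$, we have $v_k\in\Pi_{\mathcal{A}}$ if and only if $k\in\mathcal{A}$. Let $D_{\mathcal{A}}$ be the restriction of $\omega$ to $\Pi_{\mathcal{A}}$.

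\begin{lemma}\label{lem:block}
Let $p=t/L$, and measure dimensions as fractions of $\binom Lt$. Then $C_k$ has dimension $p$ and $D_{\mathcal{A}}$ has dimension $1-p$. If $k\notin\mathcal{A}$, then $C_k$ and $D_{\mathcal{A}}$ together determine $\omega$. If $k\in\mathcal{A}$, then $C_k\cap D_{\mathcal{A}}$ has dimension $g_L(p)$.
\end{lemma}
\begin{proof}
For any basis of $\Fld^L$, the values of $\omega$ on the $t$-subsets of the basis are coordinates for $\omega$. Choose a basis that contains $v_k$ and has $L-1$ of its vectors in $\Pi_{\mathcal{A}}$. Let $e$ be its vector outside $\Pi_{\mathcal{A}}$.

The space $C_k$ is spanned by the coordinates whose subset contains $v_k$, and $D_{\mathcal{A}}$ by those whose subset avoids $e$. This gives their dimensions. If $k\notin\mathcal{A}$, then $e=v_k$ and every coordinate is covered. If $k\in\mathcal{A}$, then $e\neq v_k$, and the fraction of subsets that contain $v_k$ and avoid $e$ is $t(L-t)/(L(L-1))$.
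\end{proof}

By dividing a file into blocks that use two consecutive values of $t$, the lemma extends to every rational $p\in[0,1]$.

\subsection{The Correctness of the Coding Scheme}

\begin{prop}\label{prop:code}
Let $L_1,L_2\geq2$ and $p_1,p_2\in[0,1]$. Put $F=F_1+F_2$, $\mu=p_1F_1+p_2F_2$ and $\Gamma=\min_nF_n\,g_{L_n}(p_n)$. Let $\mathcal{D}$ consist of the demands in which, for $n=1,2$, at most $L_n-1$ users do not request $W_n$. Then
\begin{align}
(\mu,\;F-\mu-\Gamma)\qquad\text{and}\qquad(\mu-\Gamma,\;F-\mu)\label{eqn:twopoints}
\end{align}
are achievable for $\mathcal{D}$ by linear codes.
\end{prop}
\begin{proof}
By continuity we may assume that $p_1,p_2$ are rational. Apply the construction to $W_n$ with parameters $L_n,p_n$. Let $C_k$ now denote the sum of the two allocations of user $k$, and $D_{\vec{d}}$ the sum of the two delivery spaces for $\vec{d}$. Their dimensions are $\mu B$ and $(F-\mu)B$. Lemma \ref{lem:block}, applied to $W_{d_k}$, shows that $C_k+D_{\vec{d}}$ determines this file. Applied to the other file, it gives $\dim(C_k\cap D_{\vec{d}})\geq\Gamma B$.

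We use the following fact. Suppose $S_1,\ldots,S_J$ are subspaces of $E$ of dimension at least $s$, and $|\Fld|>J$. Then there is a subspace $E'$ of dimension at most $\dim E-s$ with $E'+S_j=E$ for all $j$. Indeed, $E$ is not a union of $J$ proper subspaces. Starting from $E'=0$, we can therefore keep adding a vector that lies outside all the proper subspaces among the $E'+S_j$.

For the first pair, user $k$ stores $C_k$. Apply the fact to $E=D_{\vec{d}}$ and the subspaces $C_k\cap D_{\vec{d}}$, $k\in I_K$, and transmit $E'$. For the second pair, transmit $D_{\vec{d}}$. Apply the fact to $E=C_k$ and the subspaces $C_k\cap D_{\vec{d}}$, $\vec{d}\in\mathcal{D}$, and let user $k$ store $E'$. In both cases the user recovers all of $C_k+D_{\vec{d}}$.
\end{proof}

The achievability parts of the three theorems follow.
\begin{itemize}
\item For Theorem \ref{thm:profile}, let $\lambda=x_1F_1+x_2F_2\leq F/2$. Take $p_n=1-x_n$ in the first pair of (\ref{eqn:twopoints}) and $p_n=x_n$ in the second. This gives $(F-\lambda,\lambda-\Gamma)$ and $(\lambda-\Gamma,F-\lambda)$. Every pair satisfying (\ref{eqn:region}) is, in both coordinates, at least some point of the segment joining them.
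\item For Theorem \ref{thm:worst}, take $L_1=L_2=K$ and $x_1=x_2=x\leq1/2$, which reproduces (\ref{eqn:YMA}) and (\ref{eqn:TC}). It remains to serve the demands in which all users request the same file. In the first code, send $D_{\emptyset}$ for that file, at rate $x\leq 2x-g_K(x)$. In the second, send the whole file, at rate $1\leq2-2x$.
\item For Theorem \ref{thm:library}, each user stores its allocations of all $N$ files, with $L=K-m+1$ and $p=M/N$. The delivery of the first code is applied to the two requested files.
\end{itemize}

\section{The Converse}
\label{sec:converse}

Throughout this section, $\avg$ denotes the uniform average over the indicated indices.

\subsection{Three Auxiliary Lemmas}

Call a real function $f$ on the subspaces of a vector space {\em admissible} if $f(0)=0$, $f$ is nondecreasing, and
\begin{align}
f(S)+f(T)\geq f(S+T)+f(S\cap T)\quad\text{for all }S,T.\label{eqn:submodular}
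\end{align}

\begin{lemma}\label{lem:uncross}
Let $U_1,\ldots,U_L$ be subspaces of a space of dimension $h$, and let $f_1,\ldots,f_L$ be admissible. Suppose that $0\leq a_j\leq h$ and
\begin{align}
f_j(T)\geq a_j-(\dim U_j-\dim T)\qquad\text{for all } T\subseteq U_j.\label{eqn:diagonal}
\end{align}
Then, with $\bar a=\avg_j a_j$,
\begin{align*}
\avg_{j\neq k}f_j(U_k)\geq h\,\psi_L(\bar a/h).
\end{align*}
\end{lemma}
\begin{proof}
Put $U_k^{(0)}=U_k$, and for $i\geq1$ define
\begin{align*}
T_k^{(i)}=\sum_{l>k}U_l^{(i-1)}\quad(0\leq k\leq L),\qquad U_k^{(i)}=U_k^{(i-1)}\cap T_k^{(i)}\quad(1\leq k\leq L).
\end{align*}
Thus $T_L^{(i)}=0$ and $T_{k-1}^{(i)}=U_k^{(i-1)}+T_k^{(i)}$. For an admissible $f$, (\ref{eqn:submodular}) gives
\begin{align*}
f(U_k^{(i-1)})-f(U_k^{(i)})\geq f(T_{k-1}^{(i)})-f(T_k^{(i)}).
\end{align*}
Summing over $k>j$ yields
\begin{align}
\sum_{k>j}\left[f(U_k^{(i-1)})-f(U_k^{(i)})\right]\geq f(T_j^{(i)}),\label{eqn:telescope}
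\end{align}
with equality when $f$ is the dimension.

First take $f=\dim$ and $j=0$. Each step from $i-1$ to $i$ lowers the total dimension by $\dim T_0^{(i)}\leq h$, so $\sum_j(\dim U_j-\dim U_j^{(i)})\leq ih$. By (\ref{eqn:diagonal}) and nonnegativity,
\begin{align}
\sum_jf_j(U_j^{(i)})\geq(L\bar a-ih)^+.\label{eqn:level}
\end{align}
Next take $f=f_j$ in (\ref{eqn:telescope}). Its right side is at least $f_j(U_j^{(i)})$, since $U_j^{(i)}\subseteq T_j^{(i)}$. Sum over $i=1,\ldots,L$, drop the nonnegative terms $f_j(U_k^{(L)})$, and sum over $j$. By (\ref{eqn:level}) and (\ref{eqn:psi}),
\begin{align*}
\sum_{j<k}f_j(U_k)\geq\sum_{i=1}^L(L\bar a-ih)^+=h\binom L2\psi_L(\bar a/h).
\end{align*}
Reversing the order of the indices gives the same bound for the pairs with $j>k$.
\end{proof}

The next lemma is the reason why one phase may be nonlinear. For a subspace $T$ of $V$, we write $A+T$ for the coset containing $A\in V$. For a subspace $T$ of the dual space $V^*$, we write $T(A)$ for the values at $A$ of the functionals in $T$.

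\begin{lemma}\label{lem:admissible}
Let $A$ be uniform on a finite vector space $V$ over $\Fld$, and let $Q$ be any function of $A$. Then both
\begin{align*}
f(T)=H(Q\mid A+T),\quad T\subseteq V,\qquad\text{and}\qquad f(T)=H(T(A)\mid Q),\quad T\subseteq V^*,
\end{align*}
are admissible.
\end{lemma}
\begin{proof}
Both vanish at $0$ and are nondecreasing. Recall that if $Y_0$ is a function of $Y_1$ and also a function of $Y_2$, then
\begin{align}
H(Q,Y_1)+H(Q,Y_2)\geq H(Q,Y_1,Y_2)+H(Q,Y_0).\label{eqn:shannon}
\end{align}
For the first function, take $Y_1=A+S$, $Y_2=A+T$ and $Y_0=A+(S+T)$. The pair $(Y_1,Y_2)$ is equivalent to $A+(S\cap T)$. Since $f(T)=H(Q,A+T)-\dim V+\dim T$, and the dimension satisfies (\ref{eqn:submodular}) with equality, (\ref{eqn:shannon}) gives (\ref{eqn:submodular}).

For the second function, take $Y_1=S(A)$, $Y_2=T(A)$ and $Y_0=(S\cap T)(A)$. The pair $(Y_1,Y_2)$ is equivalent to $(S+T)(A)$, and (\ref{eqn:shannon}) again gives (\ref{eqn:submodular}).
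\end{proof}

\begin{lemma}\label{lem:main}
Let $A$ be uniform on $\Fld^h$. Let $P_k,Q_k$, $k\in I_L$, be functions of $A$ such that $(P_k,Q_k)$ determines $A$ for each $k$. Suppose that all the $P_k$ are affine, or that all the $Q_k$ are affine. Put $u=\avg_kH(A|P_k)$ and $y=\avg_jH(A|Q_j)$. Then
\begin{align*}
\avg_{j\neq k}H(A|P_k,Q_j)\leq h\min\{g_L(u/h),\,g_L(y/h)\}.
\end{align*}
\end{lemma}
\begin{proof}
The statement is symmetric in the two families, so we may assume that the $P_k$ are affine. After subtracting constants they are linear.

First let $U_k$ be the kernel of $P_k$, so that $\dim U_k=H(A|P_k)$, and let $f_j(T)=H(Q_j|A+T)$. If $T\subseteq U_j$, then $A+T$ determines $P_j$. Hence $(A+T,Q_j)$ determines $A$, and $f_j(T)=\dim T$. Thus (\ref{eqn:diagonal}) holds with $a_j=\dim U_j$. Moreover,
\begin{align*}
H(A|P_k,Q_j)=H(A|P_k)-H(Q_j|P_k)=H(A|P_k)-f_j(U_k).
\end{align*}
By Lemmas \ref{lem:uncross} and \ref{lem:admissible}, the average of this over $j\neq k$ is at most $u-h\psi_L(u/h)=hg_L(u/h)$.

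Next let $U_k$ be the space of functionals revealed by $P_k$, and let $f_j(T)=H(T(A)|Q_j)$. Then $f_j(U_j)=H(P_j|Q_j)=H(A|Q_j)$. For $T\subseteq U_j$, we have $H(U_j(A)|T(A))=\dim U_j-\dim T$. Thus (\ref{eqn:diagonal}) holds with $a_j=H(A|Q_j)$. Now
\begin{align*}
H(A|P_k,Q_j)=H(A|Q_j)-H(P_k|Q_j)=H(A|Q_j)-f_j(U_k),
\end{align*}
and the same two lemmas bound its average by $hg_L(y/h)$.
\end{proof}

\subsection{The Converse of Theorem \ref{thm:profile}}

Consider a code with a linear phase for the profile $(m_1,m_2)$. Let $F=F_1+F_2$, and define
\begin{align*}
\bar M&=\tfrac1B\avg_kH(Z_k), & u_n&=\tfrac1B\avg_kH(W_n|Z_k,W_{3-n}),\\
\bar R&=\tfrac1B\avg_{\vec{d}}H(X_{\vec{d}}), & y_n&=\tfrac1B\avg_{\vec{d}}H(W_n|X_{\vec{d}},W_{3-n}),
\end{align*}
where $\vec{d}$ ranges over the profile. Then $\bar M\leq M$ and $\bar R\leq R$. For any function $Y$ of $W$,
\begin{align*}
H(W_1|Y,W_2)+H(W_2|Y,W_1)\leq H(W|Y)=FB-H(Y).
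\end{align*}
With $\gamma=F-\bar M-\bar R$, it follows that
\begin{align}
u_1+u_2\leq F-\bar M=\bar R+\gamma,\qquad y_1+y_2\leq F-\bar R=\bar M+\gamma.\label{eqn:sums}
\end{align}
We claim that
\begin{align}
\gamma\leq F_n\,g_{L_n}(u_n/F_n)\quad\text{and}\quad\gamma\leq F_n\,g_{L_n}(y_n/F_n),\qquad n=1,2.\label{eqn:key}
\end{align}

It suffices to treat $n=1$. Fix a set $\mathcal{L}$ of $L_1=m_2+1$ users. For $j\in\mathcal{L}$, let $\vec{d}(j)$ be the demand in which exactly the users of $\mathcal{L}\setminus\{j\}$ request $W_2$. This demand belongs to the profile. Every $k\in\mathcal{L}\setminus\{j\}$ decodes $W_2$, so
\begin{align}
H(W_1|Z_k,X_{\vec{d}(j)},W_2)=H(W|Z_k,X_{\vec{d}(j)})\geq FB-H(Z_k)-H(X_{\vec{d}(j)}).\label{eqn:residual}
\end{align}

Now fix a value of $W_2$. Then $P_k=Z_k$ and $Q_j=X_{\vec{d}(j)}$, for $j,k\in\mathcal{L}$, are functions of the uniform vector $A=W_1$, and one of the two families is affine. User $j$ requests $W_1$ in $\vec{d}(j)$, so $(P_j,Q_j)$ determines $A$. Lemma \ref{lem:main} therefore applies with $h=F_1B$.

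Average its conclusion over the value of $W_2$ and over $\mathcal{L}$, using the concavity of $g_{L_1}$. When $\mathcal{L}$ and the pair $j\neq k$ are chosen uniformly, $k$ is uniform on $I_K$ and $\vec{d}(j)$ is uniform on the profile. By (\ref{eqn:residual}), the averaged left side is at least $\gamma B$. This proves (\ref{eqn:key}).

If $\gamma\leq0$, then (\ref{eqn:region}) holds with $x_1=x_2=0$. Otherwise, let $x_n$ be the smallest solution of $F_ng_{L_n}(x)=\gamma$. It exists by (\ref{eqn:key}), and it is at most $1/2$ by the symmetry of $g_{L_n}$. With this choice $\Gamma=\gamma$, so $M+R\geq F-\Gamma$. Also, (\ref{eqn:key}) implies $x_nF_n\leq\min(u_n,y_n)$. Hence (\ref{eqn:sums}) gives $x_1F_1+x_2F_2-\Gamma\leq\min(\bar M,\bar R)$, which completes (\ref{eqn:region}). Only the average rate $\bar R$ has been used. \qed

\subsection{The Converse of Theorem \ref{thm:worst}}

The quantities $\bar M,u_1,u_2$ depend only on the caches. Apply (\ref{eqn:key}) to the profile $(1,K-1)$ with $n=1$, and to the profile $(K-1,1)$ with $n=2$. This gives
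\begin{align*}
2-\bar M-R\leq g_K(u_n),\qquad n=1,2.
\end{align*}
Let $G(x)=g_K(\min\{x,1/2\})$. This function is nondecreasing, is at least $g_K$, and has slopes at most $1$. By (\ref{eqn:sums}), one of $u_1,u_2$ is at most $\bar x=1-\bar M/2$. Therefore
\begin{align}
R\geq2\bar x-G(\bar x)\geq 2x-G(x),\qquad x=1-M/2.\label{eqn:worst}
\end{align}
For $M\geq1$, the right side is the rate in (\ref{eqn:YMA}), which is $R_K(M)$. For $M_K\leq M\leq1$, it is $2-M-g_K(1/2)$. This is again $R_K(M)$, because $\xi_K\geq x_K$ in (\ref{eqn:RL}) and $g_K$ is constant on $[x_K,1/2]$. Note that $M_K=\frac34-\frac1{4(K-1)}$ for even $K$, and $M_K=\frac34-\frac5{4K}$ for odd $K$.

For $M<M_K$, apply Theorem \ref{thm:profile} to the profile $(\lfloor K/2\rfloor,\lceil K/2\rceil)$. Both $L_1$ and $L_2$ are at least $L=\lfloor K/2\rfloor+1$. By (\ref{eqn:mono}), replacing them by $L$ only enlarges the region (\ref{eqn:region}). Thus $R^*(M)\geq R_L(M)$.

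It remains to compare $R_L$ with $R_K$. For any $L\leq L'$ and all $M$,
\begin{align}
0\leq R_{L'}(M)-R_L(M)\leq2\eta,\qquad \eta=\max_x\,\bigl[g_L(x)-g_{L'}(x)\bigr].\label{eqn:compare}
\end{align}
The first inequality is the monotonicity just noted. For the second, $2x-g_{L'}(x)$ has slopes at least $1$ and is at most $M+\eta$ at $x=\xi_L$. Hence $\xi_{L'}\geq\xi_L-\eta$. Since $g_{L'}$ has slopes in $[0,1]$ on $[0,1/2]$,
\begin{align*}
g_{L'}(\xi_{L'})\geq g_{L'}(\xi_L)-\eta\geq g_L(\xi_L)-2\eta,
\end{align*}
and (\ref{eqn:compare}) follows from (\ref{eqn:RL}). With $L=\lfloor K/2\rfloor+1$ and $L'=K$, (\ref{eqn:mono}) gives $2\eta\leq\frac{1}{2(L-1)}\leq\frac1{K-1}$. \qed

\subsection{The Converse of Theorem \ref{thm:library}}

Let $L=K-m+1$ and $h=(N-1)B$. Fix a file index $b$ and a set $\mathcal{L}$ of $L$ users. For $j\in\mathcal{L}$ and $a\neq b$, let $X_{j,a}$ be the transmission for the demand in which the users of $\mathcal{L}\setminus\{j\}$ request $W_b$ and all others request $W_a$. This demand has the given type.

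Let $V_b$ be the space of libraries whose $b$-th file is zero; it has dimension $h$. Let $U_k\subseteq V_b$ be the kernel of the restriction of $Z_k$ to $V_b$. The coset $W+U_k$ is equivalent to $(Z_k,W_b)$, so $\dim U_k=H(W|Z_k,W_b)$. By Lemma \ref{lem:admissible}, the functions
\begin{align*}
f_j(T)=\sum_{a\neq b}H(X_{j,a}\mid W+T),\qquad T\subseteq V_b,
\end{align*}
are admissible. If $T\subseteq U_j$, then $W+T$ determines $Z_j$, and $(Z_j,X_{j,a})$ determines $W_a$. Thus
\begin{align*}
f_j(T)\geq\sum_{a\neq b}H(W_a\mid W+T)\geq H(W\mid W+T)=\dim T.
\end{align*}
Lemma \ref{lem:uncross}, with $a_j=\dim U_j$, now gives
\begin{align}
\avg_{j\neq k}\ \avg_{a\neq b}H(X_{j,a}|Z_k,W_b)\geq B\,\psi_L\Bigl(\tfrac1h\avg_{k\in\mathcal{L}}H(W|Z_k,W_b)\Bigr).\label{eqn:interference}
\end{align}
Every $k\in\mathcal{L}\setminus\{j\}$ decodes $W_b$, and so
\begin{align}
RB\geq H(X_{j,a}|Z_k)=H(W_b|Z_k)+H(X_{j,a}|Z_k,W_b).\label{eqn:rate}
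\end{align}

Define $\nu=\frac1B\avg_{k,b}H(W_b|Z_k)$ and $\bar x=\frac1{NB}\avg_kH(W|Z_k)$, where $k$ ranges over $I_K$. Then $\nu\geq\bar x\geq x$. Substitute (\ref{eqn:interference}) in the average of (\ref{eqn:rate}), and average over $b$ and $\mathcal{L}$. By the convexity of $\psi_L$,
\begin{align*}
R\geq\nu+\psi_L\left(\frac{N\bar x-\nu}{N-1}\right)\geq\nu+\psi_L(\bar x)-\frac{2(\nu-\bar x)}{N-1}\geq\bar x+\psi_L(\bar x)\geq x+\psi_L(x).
\end{align*}
The second step uses that the slopes of $\psi_L$ are at most $2$, and the third uses $N\geq3$. Finally, $x+\psi_L(x)=2x-g_L(x)$. \qed

\section{Conclusion}
\label{sec:conclusion}

For two files and codes with a linear phase, the coding gain is governed by the overlap between a cache and a transmission on the file that the user does not request. The best overlap depends on how many users do not request that file. This determines the tradeoff of every request profile. It also shows that the two schemes connected in \cite{ZT} are optimal in the worst case for $M\geq3/4$, for any number of users.

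Three questions are left open. The first is the exact worst-case tradeoff for $M<M_K$, where one prefetching must suit balanced and unbalanced profiles at once. The second is the extension to three or more distinct requests. The third concerns codes that are nonlinear in both phases, to which the subspace intersections in Lemma \ref{lem:uncross} do not apply.

\section*{Appendix: Proof of Corollary \ref{cor:average}}

Let $\Delta=K^{2/3}$. Call a demand typical if every file is requested by between $K/N-\Delta$ and $K/N+\Delta$ users. By Hoeffding's inequality, the other demands have total probability at most $2N\exp(-2K^{1/3})$. They can be served by sending the whole library, at a negligible cost in expected rate.

For the first part, let $L^-=\lfloor K/2-\Delta\rfloor$ and $L^+=\lceil K/2+\Delta\rceil+1$. Every typical profile has $L^-\leq L_1,L_2\leq L^+$. Conditioned on its profile, the demand is uniform. By Theorem \ref{thm:profile} and (\ref{eqn:mono}), the conditional expected rate for a typical profile is at least $R_{L^-}(M)$. On the other hand, Proposition \ref{prop:code} with both parameters equal to $L^+$ serves all typical demands at rate $R_{L^+}(M)$.

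Linear interpolation gives $g_L(x)=\frac L{L-1}x(1-x)+O(L^{-2})$ uniformly in $x$, so $g_{L^-}-g_{L^+}=O(\Delta/K^2)$. By (\ref{eqn:compare}), both bounds are within $O(K^{-4/3})$ of $R_{\lfloor K/2\rfloor}(M)$.

For the second part, let $L\geq N$, and let $\rho_L$ be the piecewise linear function on $[0,1]$ that interpolates
\begin{align*}
\rho_L\left(1-\frac tL\right)=\frac{\binom L{t+1}-\binom{L-N}{t+1}}{\binom Lt}=\sum_{i=1}^N\prod_{j=0}^{i-1}\frac{L-t-j}{L-j},\qquad t=0,\ldots,L.
\end{align*}
Expanding each product in powers of $1/L$ gives, for fixed $N$,
\begin{align}
\rho_L(x)=\sum_{i=1}^Nx^i-\frac cL+O(L^{-2}).\label{eqn:expansion}
\end{align}
By \cite{YMA}, the smallest expected rate under uncoded prefetching is the linear interpolation of
\begin{align*}
\mathbb{E}\left[\frac{\binom K{t+1}-\binom{K-N^*}{t+1}}{\binom Kt}\right]\quad\text{at } M=\frac{Nt}K,\quad t=0,\ldots,K,
\end{align*}
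where $N^*$ is the number of distinct requests. Since $N^*=N$ except with exponentially small probability, this rate is $\rho_K(x)+O(K^{-2})$.

Now take $L=\lceil(1-1/N)K+\Delta\rceil+1$. Regard each file $W_n$ as an alternating $t$-form $\omega_n$ on $\Fld^L$, as in Section \ref{sec:code}. Write $\iota_k$ for the insertion of $v_k$ as the first argument of a form. User $k$ stores $\iota_k\omega_n$ for all $n$, which takes memory $Nt/L$.

In a typical demand, the set $\mathcal{A}_n$ of users not requesting $W_n$ has size at most $L-1$. Let $\beta_n$ be a linear form with kernel $\Pi_{\mathcal{A}_n}$, so that $\beta_n(v_k)\neq0$ exactly when $d_k=n$. The server sends the alternating $(t+1)$-form
\begin{align*}
X=\sum_{n=1}^N\beta_n\wedge\omega_n.
\end{align*}
Its restriction to $\bigcap_n\Pi_{\mathcal{A}_n}$, a space of dimension at least $L-N$, is zero. It can therefore be described by $\binom L{t+1}-\binom{L-N}{t+1}$ symbols. User $k$ recovers its file from the identity
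\begin{align*}
\iota_kX+\sum_{n=1}^N\beta_n\wedge\iota_k\omega_n=\beta_{d_k}(v_k)\,\omega_{d_k}.
\end{align*}
With memory sharing between consecutive values of $t$, all typical demands are served at rate $\rho_L(x)$. By (\ref{eqn:expansion}),
\begin{align*}
\rho_K(x)-\rho_L(x)=c\left(\frac1L-\frac1K\right)+O(K^{-2})=\frac{c}{(N-1)K}+O(K^{-4/3}),
\end{align*}
which proves the second part. \qed

\end{document}
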